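\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\M}{\mathsf{M}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Scalar Majorants for the Modular Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To choose a step size for a deep network, one wants a norm in which the curvature of the loss is under control. Large et al.\ constructed such a norm, the \emph{modular norm}, and proved that the loss gradient is Lipschitz in it. Their constant is computed recursively from the architecture and is independent of depth for suitably scaled residual networks. We give a simpler proof, with the same hypotheses and the same constants. Following Cauchy's method of majorants, we replace each module by a quadratic polynomial in two scalar variables. One application of the chain rule shows that a network is bounded by the corresponding network of polynomials. The recursive formulae and the loss bound then follow by substitution, and the residual bound is a comparison of a Riemann sum with its integral. The argument also explains why the formulae are associative, and extends depth independence to derivatives of every order.
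\end{abstract}

\section{Introduction}

Descent guarantees usually begin with a Lipschitz bound on the gradient. For a neural network, such a bound is most useful if it can be read off from the architecture and does not deteriorate as the network grows. The main theorem of Large, Liu, Huh, Bahng, Isola and Bernstein \cite{large} provides one. It covers every network assembled by composition and concatenation from modules with suitably bounded first and second derivatives.

Their proof tracks five derivatives of each module: two of first order and three of second order. For composition alone, it expands three second derivatives and estimates ten terms. Concatenation and the loss need further estimates. Residual networks need a simultaneous induction on three closed-form expressions, which must be known in advance.

This paper shows that a single estimate is enough. We store the five bounds on a module as the coefficients of
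\[
F(s,t)=s+\mu t+\tfrac12\alpha s^2+\beta st+\tfrac12\gamma t^2,
\]
and regard $F$ as a small module in its own right, with scalar weight $s$ and scalar input $t$. To bound a network, we wire these polynomials together in the same way as the modules and look at the terms of degree at most two. This is valid because the chain rule has the same form for vectors as for scalars, and contains no minus signs.

We state the theorem in \S\ref{sec:statement} and construct the scalar network in \S\ref{sec:construction}. The complete proof is in Appendix~\ref{app:proofs}. It uses only elementary calculus and assumes no result of \cite{large}.

\subsection{Related work}

\paragraph{Norms} The module framework and Theorem~\ref{thm:main} are due to Large et al.\ \cite{large}, whose proof is the only earlier one we know of the full statement. Bernstein and Newhouse \cite{duality} build duality maps on the same framework. Xu et al.\ \cite{xu} study width-independent bounds under operator norms. Wong et al.\ \cite{wong} prove depth-independent smoothness for residual networks with identity skips, by estimating the diagonal and off-diagonal blocks of the Hessian separately. Their result concerns residual chains rather than general module trees.

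\paragraph{Recursions} Propagating curvature bounds from layer to layer is an established technique. Roulet and Harchaoui \cite{roulet} compute smoothness constants for chains of computations, and Entesari et al.\ \cite{entesari} bound the Lipschitz constant of the input Jacobian recursively. Like these works and \cite{large}, we rely on the chain rule. We apply it only once, before any architecture has been specified.

\paragraph{Majorants} Comparing a function with a series that has non-negative coefficients is Cauchy's idea, best known from the Cauchy--Kovalevskaya theorem \cite{krantz}. Our Proposition~\ref{prop:compose} is the classical substitution principle for majorants, truncated at order two and written for normed spaces. Dick et al.\ \cite{dick} have used majorant series to bound mixed derivatives of random tanh networks. Passing truncated Taylor polynomials through a computation is standard in automatic differentiation \cite{griewank}, and reading a residual network as an Euler scheme is also well known \cite{e,haber}. Our contribution is to recognize the sharpness calculus of \cite{large} as substitution of majorants, and to derive the whole theorem from that.

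\section{Smoothness of Compound Modules}\label{sec:statement}

This section recalls the definitions and the theorem of \cite{large}. All spaces are finite-dimensional and normed, and all maps are twice differentiable. Derivatives are measured in operator norm. For a bilinear map $B$, this means the supremum of $\norm{B[u,v]}$ over all pairs of unit vectors $u,v$.

\subsection{Modules}

\begin{definition}[Module]\label{def:module}
A module $\M$ consists of a map $\M:\W\times\X\to\Y$, a mass $m\ge0$, a sensitivity $\mu\ge0$, and a norm $\norm{\cdot}_\M$ on the weight space $\W$. It is \emph{well-normed} if, at every $(w,x)$,
\[
\norm{\nabla_w\M}\le1,\qquad \norm{\nabla_x\M}\le\mu.
\]
It is \emph{$(\alpha,\beta,\gamma)$-sharp} if, at every $(w,x)$,
\[
\norm{\nabla^2_{ww}\M}\le\alpha,\qquad
\norm{\nabla^2_{wx}\M}\le\beta,\qquad
\norm{\nabla^2_{xx}\M}\le\gamma.
\]
\end{definition}

\begin{definition}[Composition and concatenation]\label{def:compound}
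The composite of $\M_1$ and $\M_2$ is defined when $\X_2=\Y_1$, and their tuple when $\X_2=\X_1$. Both have weights $w=(w_1,w_2)$ and mass $m_1+m_2$. With $p_k=m_k/(m_1+m_2)$, their other attributes are
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
&\text{map}&\text{sensitivity}&\text{norm}\\\hline
\M_2\circ\M_1&\M_2(w_2,\M_1(w_1,x))&\mu_1\mu_2&
\max\big(\frac{\mu_2}{p_1}\norm{w_1}_{\M_1},\frac1{p_2}\norm{w_2}_{\M_2}\big)\\
(\M_1,\M_2)&(\M_1(w_1,x),\M_2(w_2,x))&\mu_1+\mu_2&
\max\big(\frac1{p_1}\norm{w_1}_{\M_1},\frac1{p_2}\norm{w_2}_{\M_2}\big)
\end{array}
\]
The output space of the tuple has norm $\norm{y_1}+\norm{y_2}$. The weight norm built by these rules is the \emph{modular norm}.
\end{definition}

A module of mass zero has no trainable weights. We take its weight space to be zero, set $p_k=0$, and omit its entry from the maximum. In a composite with $p_1>0$ we need $\mu_2>0$, so that the maximum is a norm and the constants below are defined. If $p_1=0$, any term with a factor $p_1$ is read as zero.

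Two massless modules supply the arithmetic: $\mathsf{Add}(y_1,y_2)=y_1+y_2$ has sensitivity $1$, and $\mathsf{Mul}_a(y)=ay$ has sensitivity $|a|$. One writes $\M_1+\M_2=\mathsf{Add}\circ(\M_1,\M_2)$, $a*\M=\mathsf{Mul}_a\circ\M$ and $\mathsf{Identity}=\mathsf{Mul}_1$. When $\X=\Y$, the \emph{residual module} of depth $L\ge1$ is
\[
\Res_L(\M)=\big(\tfrac{L-1}{L}*\mathsf{Identity}+\tfrac1L*\M\big)^L,
\]
where the power denotes the composite of $L$ copies, each with its own weights.

\subsection{What must be proved?}

The following statement collects Propositions 2, 4, 5, 8 and 9 of \cite{large}.

\begin{theorem}[Smoothness in the modular norm]\label{thm:main}
For $k=1,2$, let $\M_k$ be well-normed and $(\alpha_k,\beta_k,\gamma_k)$-sharp.
\begin{enumerate}[label=\normalfont(\alph*)]
\item The composite $\M_2\circ\M_1$, when defined, is well-normed and sharp with constants
\begin{align*}
\alpha&=\tfrac1{\mu_2}p_1^2\alpha_1+p_2^2\alpha_2+\tfrac2{\mu_2}p_1p_2\beta_2+\tfrac1{\mu_2^2}p_1^2\gamma_2,\\
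\beta&=p_1\beta_1+\mu_1p_2\beta_2+\tfrac{\mu_1}{\mu_2}p_1\gamma_2,\\
\gamma&=\mu_2\gamma_1+\mu_1^2\gamma_2.
\end{align*}
\item The tuple $(\M_1,\M_2)$, when defined, is well-normed and sharp with constants
\[
\alpha=p_1^2\alpha_1+p_2^2\alpha_2,\qquad \beta=p_1\beta_1+p_2\beta_2,\qquad \gamma=\gamma_1+\gamma_2.
\]
\end{enumerate}
Now let $\M$ be any well-normed, $(\alpha,\beta,\gamma)$-sharp module.
\begin{enumerate}[label=\normalfont(\alph*),start=3]
\item If $\X=\Y$ and $\mu=1$, then for every $L$ the module $\Res_L(\M)$ has unit sensitivity, is well-normed, and is $(\alpha+\beta+\frac\gamma3,\ \beta+\frac\gamma2,\ \gamma)$-sharp.
\item Let $\Loss(w)=\mathbb{E}_{x,z}\,\ell(\M(w,x),z)$ be a real-valued loss, averaged over inputs $x$ and targets $z$. Suppose that $\norm{\nabla_y\ell}\le\sigma$ and $\norm{\nabla^2_{yy}\ell}\le\tau$ everywhere, and put $\lambda=\sigma\alpha+\tau$. Then, for all $w,\Delta,\widetilde\Delta\in\W$,
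\begin{enumerate}[label=\normalfont(\roman*)]
\item $|\nabla^2\Loss(w)[\Delta,\widetilde\Delta]|\le\lambda\norm{\Delta}_\M\norm{\widetilde\Delta}_\M$;
\item $\norm{\nabla\Loss(w+\Delta)-\nabla\Loss(w)}_\M^*\le\lambda\norm{\Delta}_\M$, where $*$ denotes the dual norm;
\item $|\Loss(w+\Delta)-\Loss(w)-\nabla\Loss(w)[\Delta]|\le\frac\lambda2\norm{\Delta}_\M^2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Applying (a) and (b) from the leaves of a module tree to its root computes $\alpha$ for any architecture. Part (d) turns this number into a Lipschitz constant for the gradient.

\subsection{Preview of the argument}

Consider two functions of one variable with $|f'|\le a$, $|f''|\le b$, $|g'|\le c$ and $|g''|\le d$. The chain rule bounds the first two derivatives of $g\circ f$ by $ca$ and $cb+da^2$. The polynomials $F(t)=at+\frac12bt^2$ and $G(t)=ct+\frac12dt^2$ attain the assumed bounds at the origin, and their composite attains the resulting ones:
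\[
G(F(t))=ca\,t+\tfrac12(cb+da^2)\,t^2+O(t^3).
\]
So the bounds on $g\circ f$ can be found by composing polynomials. We now set up the same comparison for several vector variables.

\section{Constructing the Scalar Network}\label{sec:construction}

We first define majorants and state the rule for combining them. We then apply the rule to compound modules, residual modules and losses. All four propositions are proved in Appendix~\ref{app:proofs}.

\subsection{Majorants}

\begin{definition}[Majorant]\label{def:majorant}
Let $f:V_1\times\dots\times V_n\to Y$, where $V_1,\dots,V_n,Y$ are normed spaces. Let $F$ be a real polynomial in $n$ variables with $F(0)=0$. We write $f\prec F$ if, at every point of the domain of $f$ and for all $i,j$,
\[
\norm{\nabla_if}\le\partial_iF(0),\qquad \norm{\nabla^2_{ij}f}\le\partial_i\partial_jF(0).
\]
\end{definition}

There is one scalar variable for each vector argument, whatever its dimension. Increasing a coefficient of $F$ preserves the relation. Terms of degree three or more play no role, and we write $\equiv$ for equality up to such terms.

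Two cases are immediate from the definition. First, a linear map of $(v_1,\dots,v_n)$ whose value has norm at most $\sum_ic_i\norm{v_i}$, with $c_i\ge0$, has majorant $\sum_ic_it_i$. Second, a module is well-normed and $(\alpha,\beta,\gamma)$-sharp exactly when
\begin{equation}\label{eq:dictionary}
\M\prec F(s,t):=s+\mu t+q(s,t),\qquad
q(s,t):=\tfrac12\alpha s^2+\beta st+\tfrac12\gamma t^2.
\end{equation}
We write $F_k$ and $q_k$ for the polynomials attached in this way to $\M_k$.

\begin{proposition}[Majorants compose]\label{prop:compose}
Let $f_k:V_1\times\dots\times V_n\to Y_k$ for $k=1,\dots,r$, and let $g:Y_1\times\dots\times Y_r\to Z$. If $f_k\prec P_k$ for every $k$ and $g\prec G$, then
\[
g(f_1,\dots,f_r)\prec G(P_1,\dots,P_r).
\]
\end{proposition}

In words: to majorize a formula, replace each function in it by a majorant.

\subsection{Compound modules: Sharpness by substitution}

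The modular norm tells us how to rescale the scalar weight $s$ before passing it to each submodule. The rest of the wiring is copied from Definition~\ref{def:compound}.

\begin{proposition}[Majorants of compound modules]\label{prop:compound}
In the setting of Theorem~\ref{thm:main}(a) and (b),
\[
\M_2\circ\M_1\prec F_2\big(p_2s,\,F_1(\tfrac{p_1}{\mu_2}s,\,t)\big),
\qquad
(\M_1,\M_2)\prec F_1(p_1s,t)+F_2(p_2s,t).
\]
Consequently, parts (a) and (b) hold.
\end{proposition}

The linear terms of these two polynomials give well-normedness. Their quadratic terms give the six sharpness formulae.

\subsection{Residual modules: Depth as a Riemann sum}

In the scalar network, each residual block adds $\frac1L(s+q)$ to its input. To first order, the input therefore moves from $t$ to $t+s$ in $L$ equal steps. The quadratic part of the output is the average of $q$ over the starting points of those steps.

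\begin{proposition}[Majorant of a residual module]\label{prop:residual}
In the setting of Theorem~\ref{thm:main}(c),
\[
\Res_L(\M)\prec s+t+\int_0^1q(s,t+us)\,du .
\]
Consequently, part (c) holds.
\end{proposition}

The fractions $\frac12$ and $\frac13$ in the theorem are the integrals of $u$ and $u^2$.

\subsection{Loss functions}

The hypothesis on the error measure says that $\ell(\cdot,z)\prec\sigma y+\frac12\tau y^2$. The loss is therefore one more substitution.

\begin{proposition}[Majorant of the loss]\label{prop:loss}
In the setting of Theorem~\ref{thm:main}(d),
\[
\Loss\prec\sigma s+\tfrac12(\sigma\alpha+\tau)s^2 .
\]
Consequently, part (d) holds.
\end{proposition}

\section{Two Consequences}\label{sec:consequences}

The results of this section are not needed for Theorem~\ref{thm:main}. They are proved in Appendix~\ref{app:consequences}.

Large et al.\ observe that their sharpness formulae are associative, and leave the check to computer algebra \cite[Remark 1]{large}. In the scalar network, this is the associativity of substitution and of addition.

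\begin{proposition}[Bracketing does not matter]\label{prop:assoc}
For three modules of positive sensitivity, the constants given by Theorem~\ref{thm:main}(a) agree for $\M_3\circ(\M_2\circ\M_1)$ and $(\M_3\circ\M_2)\circ\M_1$. The same holds for part (b) and the two bracketings of a tuple.
\end{proposition}

The method is also not tied to second derivatives. For a $d$ times differentiable map $f$, write $f\prec_dF$ if the comparison in Definition~\ref{def:majorant} holds for all derivatives of orders $1,\dots,d$. Only terms of degree at most $d$ matter, so $F$ may be a formal power series.

\begin{proposition}[Depth independence at every order]\label{prop:higher}
Let $\M$ have unit sensitivity and $\X=\Y$. Suppose that $\M\prec_d s+t+Q(s,t)$, where $Q$ has non-negative coefficients and no terms of degree below two. Let $\Phi_u(s,t)$ be the formal power series in $s,t$, without constant term, that solves
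\[
\tfrac{d}{du}\Phi_u=s+Q(s,\Phi_u),\qquad \Phi_0=t.
\]
Then $\Res_L(\M)\prec_d\Phi_1$ for every $L$.
\end{proposition}

Taking $d=3$, for example, shows that the Hessian of the residual module is Lipschitz with a constant independent of depth.

\section{Discussion: Simplifications and Limitations}

\textbf{What has been removed.} Both proofs rest on the second-order chain rule, which \cite{large} calls the Gauss--Newton decomposition. Here its terms are estimated once, without distinguishing weights from inputs. The table lists what this replaces. In particular, the residual bound no longer depends on the six sharpness formulae, and its constants are derived instead of being verified.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Statement&Proof in \cite{large}&Proof from Proposition~\ref{prop:compose}\\
\midrule
Composition&three expansions, ten estimated terms&nest two polynomials\\
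Concatenation&a separate estimate for each constant&add two polynomials\\
Well-normedness&a separate chain-rule argument&read the linear terms\\
Residual modules&induction on three closed forms, power sums&one Riemann sum\\
Loss&a further expansion and estimate&nest two polynomials\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Local hypotheses.} Some standard modules, including linear layers, satisfy Definition~\ref{def:module} only on bounded sets. The proof of Proposition~\ref{prop:compose} uses the bounds on the $f_k$ at one point and the bounds on $g$ at its image. Parts (a)--(c) therefore hold at any point where each submodule satisfies its bounds at the arguments it receives. We do not address whether training stays in that region.

\textbf{Individual modules.} As in \cite{large}, the theorem takes bounds on the leaves of the module tree as its hypothesis. Verifying them for a particular leaf, such as attention, is a separate task. Modules that are not twice differentiable, such as ReLU, lie outside the scope of the sharpness bounds in both papers.

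\appendix

\section{Proof of the Theorem}\label{app:proofs}

\subsection*{Proposition~\ref{prop:compose}: Majorants compose}

Put $h=g(f_1,\dots,f_r)$ and $H=G(P_1,\dots,P_r)$. For unit vectors $u\in V_i$ and $v\in V_j$, the chain rule gives
\begin{align*}
\nabla_ih[u]&=\sum_k\nabla_kg\big[\nabla_if_k[u]\big],\\
\nabla^2_{ij}h[u,v]&=\sum_k\nabla_kg\big[\nabla^2_{ij}f_k[u,v]\big]
+\sum_{k,l}\nabla^2_{kl}g\big[\nabla_if_k[u],\nabla_jf_l[v]\big].
\end{align*}
By the hypotheses, these two vectors have norms at most
\[
\sum_k\partial_kG\,\partial_iP_k
\qquad\text{and}\qquad
\sum_k\partial_kG\,\partial_i\partial_jP_k+\sum_{k,l}\partial_k\partial_lG\,\partial_iP_k\,\partial_jP_l,
\]
with every factor evaluated at the origin. Since $P_k(0)=0$ for all $k$, the same chain rule identifies these numbers as $\partial_iH(0)$ and $\partial_i\partial_jH(0)$. Also $H(0)=G(0)=0$. \qed

\subsection*{Proposition~\ref{prop:compound}: Majorants of compound modules}

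Regard $w_1$, $w_2$ and $x$ as linear functions of $(w,x)$, with $w$ measured in the modular norm and $w_k$ in the norm of $\M_k$. Then $x\prec t$.

For the composite, the definition of the norm gives $w_1\prec\frac{p_1}{\mu_2}s$ and $w_2\prec p_2s$. Applying Proposition~\ref{prop:compose} to $\M_1$ and then to $\M_2$, we get
\begin{align*}
\M_2(w_2,\M_1(w_1,x))&\prec F_2\big(p_2s,F_1(\tfrac{p_1}{\mu_2}s,t)\big)\\
&\equiv(p_1+p_2)s+\mu_1\mu_2t+\mu_2\,q_1\big(\tfrac{p_1}{\mu_2}s,t\big)+q_2\big(p_2s,\tfrac{p_1}{\mu_2}s+\mu_1t\big).
\end{align*}
For the tuple, the norm gives $w_k\prec p_ks$. The map that pairs the two outputs is linear and has majorant $t_1+t_2$. Hence
\begin{align*}
(\M_1(w_1,x),\M_2(w_2,x))&\prec F_1(p_1s,t)+F_2(p_2s,t)\\
&=(p_1+p_2)s+(\mu_1+\mu_2)t+q_1(p_1s,t)+q_2(p_2s,t).
\end{align*}
In both cases the coefficient of $s$ is at most $1$, and the coefficient of $t$ is the sensitivity of the compound. The coefficients of $\frac12s^2$, $st$ and $\frac12t^2$ are, term for term, the stated $\alpha$, $\beta$ and $\gamma$. Parts (a) and (b) follow from \eqref{eq:dictionary}. \qed

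\subsection*{Proposition~\ref{prop:residual}: Majorant of a residual module}

We first identify the norm. By Definition~\ref{def:compound}, each block has mass $m$, sensitivity $1$ and norm $\frac1L\norm{\cdot}_\M$. When modules of unit sensitivity are composed, the ratio of norm to mass is the maximum of the ratios for the factors. So $\Res_L(\M)$ has mass $Lm$, sensitivity $1$ and norm $\max_k\norm{w_k}_\M$. (If $m=0$, there are no weights and the claim about the norm is trivial.) In particular, $w_k\prec s$ for every $k$.

The hidden states are $x_0=x$ and $x_{k+1}=(1-\frac1L)x_k+\frac1L\M(w_{k+1},x_k)$. By Proposition~\ref{prop:compose}, we have $x_k\prec T_k$, where
\begin{equation}\label{eq:euler}
T_0=t,\qquad T_{k+1}=\big(1-\tfrac1L\big)T_k+\tfrac1LF(s,T_k)=T_k+\tfrac1L\big(s+q(s,T_k)\big).
\end{equation}
Since $q(s,T_k)$ has no linear terms, the linear part of $T_k$ is $t+\frac kLs$. Summing the increments gives
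\[
T_L\equiv s+t+\frac1L\sum_{k=0}^{L-1}q\big(s,t+\tfrac kLs\big).
\]
The last term is a left Riemann sum, over $u\in[0,1]$, of
\[
q(s,t+us)=\tfrac12(\alpha+2\beta u+\gamma u^2)\,s^2+(\beta+\gamma u)\,st+\tfrac12\gamma\,t^2.
\]
Each coefficient is non-decreasing in $u$. So the sum is bounded, coefficient by coefficient, by
\[
\int_0^1q(s,t+us)\,du=\tfrac12\big(\alpha+\beta+\tfrac\gamma3\big)s^2+\big(\beta+\tfrac\gamma2\big)st+\tfrac12\gamma t^2.
\]
Part (c) follows from \eqref{eq:dictionary}. \qed

\subsection*{Proposition~\ref{prop:loss}: Majorant of the loss}

Fix a data point $(x,z)$. As a function of $w$, the constant $x$ has majorant $0$, so Proposition~\ref{prop:compose} gives
\[
\ell(\M(w,x),z)\prec\sigma F(s,0)+\tfrac12\tau F(s,0)^2\equiv\sigma s+\tfrac12\lambda s^2.
\]
These derivative bounds are uniform in $w$, $x$ and $z$. By dominated convergence we may differentiate twice under the expectation, so $\Loss$ has the same majorant. This proves (i). The mean value theorem and Taylor's theorem give points $\xi,\xi'$ on the segment from $w$ to $w+\Delta$ with
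\begin{align*}
\big(\nabla\Loss(w+\Delta)-\nabla\Loss(w)\big)[\widetilde\Delta]&=\nabla^2\Loss(\xi)[\Delta,\widetilde\Delta],\\
\Loss(w+\Delta)-\Loss(w)-\nabla\Loss(w)[\Delta]&=\tfrac12\nabla^2\Loss(\xi')[\Delta,\Delta].
\end{align*}
Bounding the right-hand sides by (i) gives (ii) and (iii). This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proofs of the Consequences}\label{app:consequences}

\subsection*{Proposition~\ref{prop:assoc}: Bracketing does not matter}

Substitution of polynomials without constant term respects $\equiv$, so discarding higher-order terms at an intermediate stage has no effect on the constants. A massless submodule is evaluated only at $s=0$, so its coefficient of $s$ has no effect either. Put $\rho_k=m_k/(m_1+m_2+m_3)$, with $\rho_k=0$ if $m_k=0$. In either bracketing, the mass fractions on the path from the root to $\M_k$ multiply to $\rho_k$. So both bracketings of the composite yield the quadratic part of
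\[
F_3\Big(\rho_3s,\ F_2\big(\tfrac{\rho_2}{\mu_3}s,\ F_1(\tfrac{\rho_1}{\mu_2\mu_3}s,\ t)\big)\Big),
\]
and both bracketings of the tuple yield the quadratic part of $\sum_kF_k(\rho_ks,t)$. \qed

\subsection*{Proposition~\ref{prop:higher}: Depth independence at every order}

Repeated differentiation writes each derivative of $g(f_1,\dots,f_r)$ as a sum of terms, each a derivative of $g$ applied to derivatives of the $f_k$. The list of terms depends only on the indices, so it is the same for $G(P_1,\dots,P_r)$. Comparing term by term proves Proposition~\ref{prop:compose} for $\prec_d$. As in the proof of Proposition~\ref{prop:residual}, we obtain $\Res_L(\M)\prec_dT_L$, where $T_k$ is defined by \eqref{eq:euler} with $Q$ in place of $q$.

The part of $Q(s,\Phi_u)$ of degree $j$ involves only the parts of $\Phi_u$ of degree less than $j$. Thus $\Phi_u$ is determined by successive integrations, and each of its coefficients is a polynomial in $u$ with non-negative coefficients. With inequalities read coefficient by coefficient, $\Phi_u$ is therefore non-negative and non-decreasing for $u\ge0$. The map $T\mapsto Q(s,T)$ preserves inequalities between non-negative series without constant term, so
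\[
\Phi_{(k+1)/L}=\Phi_{k/L}+\int_{k/L}^{(k+1)/L}\big(s+Q(s,\Phi_u)\big)\,du
\ \ge\ \Phi_{k/L}+\tfrac1L\big(s+Q(s,\Phi_{k/L})\big).
\]
Starting from $T_0=\Phi_0$, induction gives $T_k\le\Phi_{k/L}$ for all $k$. In particular, $T_L\le\Phi_1$. \qed

\end{document}
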